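# Differential Stability of Optimization Problems with Bilateral Constraints in the Operator Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether directional differentiability of solutions and Lagrange multipliers passes from unilateral to bilateral constraints. The problems considered are smooth, with surjective constraint derivative and a Hessian that is coercive on the linearized equality constraint. For constraints in the self-adjoint part of the $L^2$-space of a von Neumann algebra, one bound always gives differentiability. We prove that all pairs of bounds in this space do so if and only if the algebra is finite of type I. For Hilbert–Schmidt operators, a given pair of bounds does so if and only if their difference has finite rank. The passage can also fail for a polyhedric ordering cone.

**Key words:** sensitivity analysis, order interval, metric projection, semidefinite constraints, von Neumann algebra

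**AMS Subject Classifications:** 49K40, 90C31, 46L52

## 1 Introduction

This paper concerns the dependence on $p$ of solutions and multipliers of

$$
\min f(x,p)\quad\text{subject to}\quad e(x,p)=0,\qquad z_1\le b(x,p)\le z_2. \tag{$\mathcal P_p$}
$$

The map $b$ takes values in a Hilbert space $Z$ ordered by a closed convex cone $Z_+$, and $z_1\le z_2$ are fixed elements of $Z$. Colonius and Kunisch [8] proved directional differentiability for such problems, with an arbitrary ordering cone, under a polyhedricity hypothesis. Their Remark 2.1 describes this hypothesis as a property of the cone. As stated and used, however, it is a property of the two-sided constraint set. In their examples the order is pointwise. This suggests a question: *if the constraint $b\ge z_1$ always leads to directionally differentiable solutions, does the constraint $z_1\le b\le z_2$ do so as well?*

We answer it for the order of self-adjoint operators. Let $Z$ be the self-adjoint part of $L^2(\mathcal M)$, where $\mathcal M$ is a von Neumann algebra. This class contains the spaces of square integrable scalar and Hermitian matrix valued functions, and the space of self-adjoint Hilbert–Schmidt operators. Call a constraint set *differentially stable* if solutions and multipliers are directionally differentiable in every problem satisfying the smoothness, surjectivity and coercivity hypotheses (H1)–(H3) below. The cone $Z_+$ is always differentially stable. For order intervals we obtain the following.

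- All order intervals of $Z$ are differentially stable if and only if $\mathcal M$ is finite of type I, that is, a direct sum of algebras of matrix valued functions (Theorem 2.2).
- For Hilbert–Schmidt operators $z_1\le z_2$, the interval $[z_1,z_2]$ is differentially stable if and only if $z_2-z_1$ has finite rank. Otherwise the metric projection lacks a weak directional derivative at a dense set of points (Theorem 2.1).

The same mechanism gives a polyhedric cone with an order interval that is not differentially stable. So the hypothesis of [8] cannot be moved from the constraint set to the cone.

We comment on earlier work. Haraux [11] and Mignot [14] differentiate the projection onto polyhedric sets. Wachsmuth [20] proves polyhedricity of pointwise bounds in many function spaces, and shows that intersections of polyhedric sets need not be polyhedric. Semidefinite constraints in finite dimensions are covered by [4, 17]. Differentiability properties are carried over from one obstacle to two in [7] for elliptic problems and in [2] for parabolic problems. For a general convex set, directional differentiability is equivalent to second order epi-differentiability of the indicator function [6, 9], but this criterion does not tell which operator intervals qualify. To our knowledge that has not been decided before in infinite dimensions.

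Convex sets with a nondifferentiable projection were constructed by Kruskal [13] and Shapiro [16]; see also [1]. From these examples we take the idea of alternating two kinds of behaviour along a sequence of scales. There the set is designed for the purpose. In Theorem 2.1 it is any given interval of infinite rank.

Section 2 contains the general results and their proofs. Three examples follow in Section 3.

## 2 General Theory

Let $X,Y,Z$ be real Hilbert spaces, let $P$ be a Banach space, and let $f,e,b$ map $X\times P$ into $\mathbb R,Y,Z$, respectively. Hilbert space norms are written $|\cdot|$ and operator norms $\|\cdot\|$. For a nonempty closed convex set $C\subset Z$, let $N_C$ be the normal cone and $\Pi_C$ the metric projection.

With $\mathcal L=f+\langle\lambda,e\rangle+\langle\eta,b\rangle$, the optimality system for the constraints $e=0$, $b\in C$ is

$$
\mathcal L_x(x,p,\lambda,\eta)=0,\qquad e(x,p)=0,\qquad \eta\in N_C(b(x,p)). \tag{2.1}
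$$

Let $\xi_0=(x_0,\lambda_0,\eta_0)$ solve (2.1) for $p=p_0$. Let $A=\mathcal L_{xx}$, $E=e_x$, $B=b_x$ and $z_0=b$ be evaluated at this point. We use three hypotheses.

**(H1)** $f,e,b$ are of class $C^2$ near $(x_0,p_0)$.

**(H2)** $(E,B):X\to Y\times Z$ is surjective.

**(H3)** For some $\nu>0$, $\langle Ax,x\rangle\ge\nu|x|^2$ on $\ker E$.

The last two are (A1) and (H7) of [8]. For $p$ near $p_0$, system (2.1) then has exactly one solution $\xi(p)$ near $\xi_0$. This is a case of strong regularity [15], and it also follows from the next proof.

**Definition:** The set $C$ is *differentially stable* if, in every problem satisfying (H1)–(H3), the strong limit of $t^{-1}(\xi(p_0+t\dot p)-\xi_0)$ as $t\to0^+$ exists for all $\dot p\in P$.

The following reduction is essentially known; compare [6].

**Proposition 2.1** *$C$ is differentially stable if and only if $\Pi_C$ is directionally differentiable at every point in every direction.*

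**Proof:** For necessity take $X=P=Z$, $Y=\{0\}$, $f=\frac12|x-p|^2$ and $b=x$.

For sufficiency consider the equations $\mathcal L_x=0$, $e=0$, $b=z$. By (H2) and (H3) their derivative with respect to $(x,\lambda,\eta)$ is invertible. They therefore have a locally unique $C^1$ solution $(\hat x,\hat\lambda,\hat\eta)(z,p)$. Differentiation at $(z_0,p_0)$ gives $E\hat x_z=0$, $B\hat x_z=I$ and

$$
-\langle\hat\eta_z\zeta,\zeta\rangle=\langle A\hat x_z\zeta,\hat x_z\zeta\rangle\ge\nu\|B\|^{-2}|\zeta|^2 .
$$

Hence $\|I+\rho\hat\eta_z\|<1$ for small $\rho>0$. Locally (2.1) is equivalent to

$$
z=\Pi_C(z+\rho\hat\eta(z,p)). \tag{2.2}
$$

For $p$ near $p_0$ the right hand side is a uniform contraction of a small ball about $z_0$. Let $z(p)$ be its fixed point.

The directional derivative $\Pi_C'$ is nonexpansive in the direction, so

$$
\dot z=\Pi_C'(z_0+\rho\eta_0;\ \dot z+\rho\hat\eta_z\dot z+\rho\hat\eta_p\dot p)
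$$

has a unique solution. The point $z_0+t\dot z$ satisfies (2.2) for $p=p_0+t\dot p$ up to $o(t)$. By contractivity $z(p_0+t\dot p)=z_0+t\dot z+o(t)$, and the chain rule finishes the proof. □

We now specify the order. Let $\mathcal M$ be a von Neumann algebra, $Z$ the self-adjoint part of Haagerup's space $L^2(\mathcal M)$, and $Z_+$ its positive cone. We use the following facts [19, Chapters I and II].

- The spaces $\mathcal M$, $L^1(\mathcal M)$ and $L^2(\mathcal M)$ lie in a topological $*$-algebra of measurable operators, and $\mathcal M$ acts boundedly on $L^2(\mathcal M)$ from both sides.
- The inner product is $\operatorname{tr}(y^*z)$. The functional $\operatorname{tr}$ permits cyclic permutation of factors, and the functionals $\operatorname{tr}(c\,\cdot)$, $c\in\mathcal M$, separate the points of $L^1(\mathcal M)$.
- The cone $Z_+$ is self-dual. For $y\in Z$, the parts $y^\pm$ lie in $Z_+$ and the projection onto $\ker y$ lies in $\mathcal M$.
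- If $\tau$ is a faithful normal semifinite trace, then $L^2(\mathcal M)$ can be identified with the usual space $L^2(\mathcal M,\tau)$.

For type decomposition and comparison of projections see [18, Chapter V]. In particular, $\mathcal M$ is finite of type I exactly when it is a direct sum of algebras $L^\infty(\Omega_n;\mathbb C^{n\times n})$, $n\ge1$.

We first record that a single bound causes no difficulty. No novelty is claimed for this extension of the matrix case [4, 17].

**Proposition 2.2** *$Z_+$ is differentially stable for every $\mathcal M$.*

**Proof:** Fix $y\in Z$, let $r$ project onto its kernel, and put $m=y^++y^-$. For $c=c^*\in\mathcal M$, $g=rgr\in Z$ and $t\ge0$ let

$$
u(t)=\exp(tc)(y^++tg^+)\exp(tc),\qquad v(t)=\exp(-tc)(y^-+tg^-)\exp(-tc).
$$

These are positive and $u(t)v(t)=0$, so $\Pi_{Z_+}(u(t)-v(t))=u(t)$. Moreover $u(t)-v(t)=y+t(cm+mc+g)+o(t)$. Since $\Pi_{Z_+}$ is Lipschitz, its derivative at $y$ exists in all directions $cm+mc+g$ and in all limits of such directions.

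These directions form a subspace of $Z$. If $k\in Z$ is orthogonal to it, then $rkr=0$ and $mk=-km$. Thus $k$ commutes with $m^2$ and with $a=(1+m^2)^{-1}$. By polynomial approximation it commutes with $(a-a^2)^{1/2}=ma$, and hence with $m$. It follows that $mk=km=0$, so $k=rkr=0$. The subspace is dense, and Proposition 2.1 applies. □

Given $C$, a point $y$ and a direction $h$, write

$$
\Delta_t=t^{-1}\big(\Pi_C(y+th)-\Pi_Cy\big),\qquad t>0.
$$

**Theorem 2.1** *Let $Z$ be the space of self-adjoint Hilbert–Schmidt operators on a real or complex Hilbert space, and let $z_1\le z_2$ belong to $Z$. Then $C=[z_1,z_2]$ is differentially stable if and only if $z_2-z_1$ has finite rank.*

*If the rank is infinite, then for each $y$ in a dense subset of $Z$ there is an orthogonal projection $h$ of rank one such that both $0$ and $h$ are strong cluster points of $\Delta_t$ as $t\to0^+$.*

Our main result decides the question for all algebras.

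**Theorem 2.2** *For the self-adjoint part $Z$ of $L^2(\mathcal M)$ the following are equivalent.*

*(a) Every order interval of $Z$ is differentially stable.*

*(b) For every order interval of $Z$ and all $y,h\in Z$, the quotient $\Delta_t$ converges weakly as $t\to0^+$.*

*(c) $\mathcal M$ is finite of type I.*

**Remark 2.1:** Differential stability is unchanged when $Z$ is given an equivalent inner product, since this only transforms $\eta$ by an isomorphism. By Proposition 2.1, the projection onto an unstable interval is therefore nondifferentiable somewhere for every equivalent inner product. These results do not conflict with [8, Theorem 2.4], whose polyhedricity hypothesis excludes such intervals.

We need three lemmas, which are proved after the theorems.

**Lemma 2.1** *Let $C$ be closed and convex in a Hilbert space, let $\eta_0\in N_C(z_0)$, and put $y=z_0+\eta_0$. If $z_0+t\Delta\in C$, then*

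$$
|\Delta_t-h|^2\le|\Delta-h|^2-2t^{-1}\langle\eta_0,\Delta\rangle. \tag{2.3}
$$

*Moreover,*

$$
|\Delta_t|^2\le\langle h,\Delta_t\rangle,\qquad 0\le-\langle\eta_0,\Delta_t\rangle\le t|h|^2. \tag{2.4}
$$

**Lemma 2.2** *Let $V$ be a finite dimensional Euclidean space ordered by a closed convex semialgebraic cone, and order $L^2(\Omega;V)$ pointwise. The projection onto every order interval is directionally differentiable everywhere. The same holds in Hilbert sums of such spaces.*

**Lemma 2.3** *Let $\iota:Z'\to Z$ be a positive linear isometry between Hilbert spaces ordered by self-dual cones. Then $\Pi_{[0,\iota d]}\,\iota y=\iota\,\Pi_{[0,d]}y$ for all $d\in Z'_+$ and $y\in Z'$.*

By translation we may assume $C=[0,d]$. All counterexamples use the same scales. Put $\kappa=1/100$, take numbers $\delta_n$ with

$$
0<\delta_{n+1}\le\kappa^{4n}\delta_n\qquad(n\ge1), \tag{2.5}
$$

and define

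$$
t_n=\kappa^n\delta_n,\qquad \ell_n=\kappa^{2n}\delta_n,\qquad s_n=\kappa^{3n}\delta_n .
$$

The bounds will admit an approximation of $h$, indexed by $n$, when $t$ is well below $\delta_n$. The multiplier will make it too expensive when $t$ is well below $\ell_n$. So it can be used at $t=t_n$, whereas at $t=s_n$ neither it nor its successor can.

**Proof of Theorem 2.1:** (i) If $d$ has finite rank, then $C$ lies in the finite dimensional space $V$ of self-adjoint operators vanishing on $\ker d$. Since $\Pi_C=\Pi_C\Pi_V$, Lemma 2.2 and Proposition 2.1 give differential stability.

(ii) Let $d$ have infinite rank. As $d$ is compact, it has orthonormal eigenvectors $\varphi_n$ whose eigenvalues $\delta_n$ satisfy (2.5). Define

$$
w=\sum_{n\ge1}2^{-n/2}\varphi_n,\qquad w_N=\sum_{n\le N}2^{-n/2}\varphi_n,\qquad \psi_n=2^{n/2}\varphi_n-2^{(n+1)/2}\varphi_{n+1}.
$$

Then $|w|=1$, and $(\psi_n,w_N)$ equals $1$ for $n=N$ and $0$ otherwise. Put

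$$
z_0=0,\qquad y=\eta_0=-\sum_{n\ge1}\ell_n\,\psi_n\otimes\psi_n,\qquad h=w\otimes w. \tag{2.6}
$$

Since $|\psi_n|^2=3\cdot2^n$, the series converges and $|\eta_0|\le\delta_1$. Also $\eta_0\le0$, so $\eta_0\in N_C(0)$.

We have $t_N\,w_N\otimes w_N\le d$, because $|w_N|\le1$ and $t_N\le\delta_n$ for $n\le N$. Thus (2.3) gives

$$
|\Delta_{t_N}-h|^2\le|w_N\otimes w_N-h|^2+2\kappa^N\longrightarrow0 .
$$

(iii) Now take $t=s_N$, and consider the seminorm $[v]=(\Delta_tv,v)^{1/2}$. By (2.4), $\sum_n\ell_n[\psi_n]^2\le s_N$. Hence $[\psi_n]^2\le\kappa^N$ for $n\le N$. Comparison of coefficients shows that

$$
w=\sum_{n\le N}(1-2^{-n})\psi_n+\chi_N,\qquad \chi_N=w-w_N+(1-2^{-N})2^{(N+1)/2}\varphi_{N+1}.
$$

The vector $\chi_N$ lies in the closed span of the $\varphi_n$ with $n>N$, and $|\chi_N|^2\le2^{N+3}$. From $s_N\Delta_t\le d$ we get

$$
[\chi_N]^2\le 2^{N+3}\delta_{N+1}/s_N\le8(2\kappa)^N .
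$$

Using (2.4) once more,

$$
|\Delta_{s_N}|\le[w]\le N\kappa^{N/2}+\sqrt8\,(2\kappa)^{N/2}\longrightarrow0 .
$$

So $0$ and $h$ are strong cluster points, and $C$ is not differentially stable.

(iv) Let $r$ be a projection commuting with $d$. Conjugation by $2r-1$ is an isometry preserving $C$, so $\Pi_C$ maps block diagonal operators to block diagonal operators. The block diagonal elements of $C$ form the product of $[0,rd]$ and $[0,(1-r)d]$. Consequently

$$
\Pi_C(y_1+y_2)=\Pi_{[0,rd]}y_1+\Pi_Cy_2 \tag{2.7}
$$

whenever $y_1=ry_1r$ and $y_2=(1-r)y_2(1-r)$.

Let $\bar y\in Z$ and $\varepsilon>0$. Fix an orthonormal eigenbasis of $d$, and let $r$ project onto finitely many basis vectors, with $|\bar y-r\bar yr|<\varepsilon$. Choose the $\varphi_n$ among the remaining basis vectors, with $\delta_1<\varepsilon$. Then $r\bar yr+\eta_0$ is within $2\varepsilon$ of $\bar y$. By (2.7), its difference quotients in the direction $h$ are those of (ii) and (iii). □

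**Proof of Theorem 2.2:** Lemma 2.2 and Proposition 2.1 show that (c) implies (a). Proposition 2.1 shows that (a) implies (b). We assume that (c) fails and disprove (b). Either $\mathcal M$ is not finite, or it has a direct summand of type II$_1$. The first case is treated in step (i), the second in steps (ii)–(iv).

(i) If $\mathcal M$ is not finite, it contains $v$ with $v^*v=1\ne vv^*$. Put $r=1-vv^*$ and $u_i=v^ir$. Then $u_i^*u_i=r$, and $u_i^*u_j=0$ for $i\ne j$. Choose a unit vector $\zeta=r\zeta r\in Z_+$. The elements $u_i\zeta u_j^*$ are orthonormal, so

$$
\iota(a)=\sum_{i,j}a_{ij}\,u_i\zeta u_j^*
$$

maps the real symmetric Hilbert–Schmidt matrices isometrically into $Z$.

For a finitely supported real vector $c$ we have $\iota(c\otimes c)=(\sum c_iu_i)\zeta(\sum c_iu_i)^*\ge0$. Hence $\iota$ is positive. By Lemma 2.3, the example of Theorem 2.1 contradicts (b).

(ii) In the second case we cut down by a central projection. By Lemma 2.3 we may assume that $\mathcal M$ is of type II$_1$ with a faithful normal tracial state $\tau$. We work in $L^2(\mathcal M,\tau)$, where $|z|\le\|z\|$.

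There is now no room for infinitely many orthogonal copies of a nonzero projection. However, every projection splits into two equivalent halves. Split $1$ into four equivalent projections and call the first $r_0$. Choose $r_0\ge r_1\ge\cdots$ and partial isometries $u_k$ with $u_k^*u_k=r_k$ and $u_ku_k^*=r_{k-1}-r_k$. The construction rests on the identity

$$
r_0=2^kr_k-\sum_{j=1}^k2^{j-1}(2r_j-r_{j-1}). \tag{2.8}
$$

The terms of the sum have trace zero, and they will remain available for all small $t$. The first term carries the whole trace, and it will be available only temporarily. A related loss of the trace occurs for sums of commutators of unbounded operators [12].

Choose mutually orthogonal projections $q_n\le1-r_0$ and partial isometries $w_n$, $n\ge1$, with

$$
w_n^*w_n=q_n,\qquad w_nw_n^*=r_{\lfloor n/2\rfloor}.
$$

For $q_1$ take the second quarter of $1$. For $q_{2k}$ and $q_{2k+1}$ take the copies of $r_{k-1}-r_k$ in the third and fourth quarters.

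For odd $n=2j-1$ set

$$
J_n=w_n^*(u_j+u_j^*)w_n,\qquad H_n=w_n^*(2r_j-r_{j-1})w_n .
$$

These are self-adjoint, $J_n^2=H_n^2=q_n$, and $J_nH_n=-H_nJ_n$. For even $n$ set $J_n=-q_n$. In both cases $q_n^\pm=\frac12(q_n\pm J_n)$ are projections. With $\delta_n$ as in (2.5), define

$$
v_n=w_n+\kappa^nq_n,\qquad S=\sum_n\delta_n^{1/2}v_n,\qquad a_0=\sum_nq_n^+,
$$

$$
d=SS^*,\qquad z_0=Sa_0S^*,\qquad \eta_0=\sum_n\delta_nJ_n,\qquad h=r_0 .
$$

All these operators belong to $\mathcal M$, and $|h|=1/2$. Orthogonality gives

$$
Sq_n=\delta_n^{1/2}v_n,\qquad q_nS=\kappa^n\delta_n^{1/2}q_n,\qquad r_0S=\sum_n\delta_n^{1/2}w_n. \tag{2.9}
$$

Every $z\in C=[0,d]$ is bounded. By Douglas' factorization theorem [10], $z\le SS^*$ implies $z^{1/2}=Sc$ for a unique contraction $c$ with range in $(\ker S)^\perp$. By uniqueness $c$ commutes with the unitaries of the commutant, so $c\in\mathcal M$. Therefore

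$$
C=\{SaS^*:\ a\in\mathcal M,\ 0\le a\le1\}.
$$

For such $a$ put

$$
\alpha_n=-\tau(J_n(a-a_0))=\tau(q_n^+(1-a))+\tau(q_n^-a)\in[0,1].
$$

By (2.9), $S^*\eta_0S=\sum_n\ell_n\delta_nJ_n$. Thus

$$
-\langle\eta_0,SaS^*-z_0\rangle=\sum_n\ell_n\delta_n\alpha_n\ge0. \tag{2.10}
$$

Hence $\eta_0\in N_C(z_0)$, and Lemma 2.1 applies at $y=z_0+\eta_0$.

(iii) We show that

$$
\limsup_{N\to\infty}\langle h,\Delta_{s_N}\rangle\le\tfrac1{20}. \tag{2.11}
$$

Let $t=s_N$, write $z_0+t\Delta_t=SaS^*$, and put $W=a-a_0$. By (2.4) and (2.10),

$$
\alpha_n\le\min\{1,\ t^2/(\ell_n\delta_n)\}.
$$

We have $q_n^+W=-q_n^+(1-a)$ and $q_n^-W=q_n^-a$. Since $a^2\le a$ and $(1-a)^2\le1-a$, it follows that

$$
\tau(q_nW)\le\alpha_n,\qquad |q_nW|^2\le\alpha_n .
$$

By (2.9),

$$
\langle h,\Delta_t\rangle=t^{-1}\sum_{m,n}(\delta_m\delta_n)^{1/2}\,\tau(w_mWw_n^*).
$$

For $m=n$ the trace equals $\tau(q_nW)$. For $m<n$ its modulus is at most $|q_mW|\le\alpha_m^{1/2}$, and interchanging $m$ and $n$ gives the complex conjugate. Consequently

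$$
\langle h,\Delta_t\rangle\le\sum_{n\le N}\frac t{\ell_n}+\sum_{n>N}\frac{\delta_n}t+2\sum_{m<n}\Big(\frac{\delta_n}{\ell_m}\Big)^{1/2}
\le N\kappa^N+2\kappa^N+4\sum_{m\ge1}\kappa^m .
$$

The last term is less than $5\kappa$, which proves (2.11).

(iv) We show that

$$
\liminf_{k\to\infty}\langle h,\Delta_{t_{2k}}\rangle\ge\tfrac15. \tag{2.12}
$$

Let $N=2k$ and $t=t_N$. For odd $n=2j-1<N$ put

$$
\sigma_n=2^jt/\delta_n\le2^k\kappa^N<1,\qquad \gamma_n=1-\sqrt{1-\sigma_n^2}\le\sigma_n^2,
$$

$$
W_n=-\tfrac12(\gamma_nJ_n+\sigma_nH_n).
$$

Since $J_n$ and $H_n$ anticommute, $(1-\gamma_n)J_n-\sigma_nH_n$ has square $q_n$. So $q_n^++W_n$ is a projection under $q_n$. Put $W_N=2^k\kappa^Nq_N$, and $W_n=0$ for all remaining $n$. Then $a=a_0+\sum_nW_n$ lies between $0$ and $1$. We may therefore use in (2.3) the element

$$
\Delta=t^{-1}S(a-a_0)S^*=\sum_{n\le N}v_nQ_nv_n^*,\qquad Q_n=\delta_nW_n/t .
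$$

Here $Q_N=2^kq_N$, and for $n=2j-1<N$,

$$
\|Q_n+2^{j-1}H_n\|\le4^jt/\delta_n\le(2\kappa)^N .
$$

By (2.8), the sum $\sum_nw_nQ_nw_n^*$ differs from $r_0$ by at most $k(2\kappa)^N$ in norm. Also $\|Q_n\|\le2^n$, so replacing $w_n$ by $v_n$ changes the $n$-th term by at most $3(2\kappa)^n$. Hence

$$
|\Delta-h|\le k(2\kappa)^N+7\kappa .
$$

Next, $\tau(J_nH_n)=0$ gives $\alpha_n\le\sigma_n^2/2$ for odd $n<N$. Further, $\alpha_N\le2^k\kappa^N$, and the other $\alpha_n$ vanish. Since $t^2=\ell_N\delta_N$, equation (2.10) yields

$$
-2t^{-1}\langle\eta_0,\Delta\rangle\le\sum_{n\ge1}(4\kappa^2)^n+2^{k+1}\kappa^N\le5\kappa^2+2^{k+1}\kappa^N .
$$

By (2.3), $\limsup_k|\Delta_{t_{2k}}-h|^2\le54\kappa^2<(8\kappa)^2$. As $|h|=1/2$, the lower limit in (2.12) is at least $\frac14-4\kappa>\frac15$.

Estimates (2.11) and (2.12) exclude weak convergence of $\Delta_t$. □

**Proof of Lemma 2.1:** We have $\Pi_Cy=z_0$. Expanding $|z_0+t\Delta-y-th|^2$ shows that $\Delta_t$ minimizes the right hand side of (2.3) over $t^{-1}(C-z_0)$. On this set $\langle\eta_0,\Delta\rangle\le0$, and (2.3) follows. Testing the variational inequality for $\Pi_C(y+th)$ with $z_0$ gives

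$$
|\Delta_t|^2-t^{-1}\langle\eta_0,\Delta_t\rangle\le\langle h,\Delta_t\rangle .
$$

Together with $|\Delta_t|\le|h|$ this proves (2.4). □

**Proof of Lemma 2.2:** We use standard facts from [3]. By the Tarski–Seidenberg theorem, the map $\pi(y,d)=\Pi_{[0,d]}y$ on $V\times V_+$ is semialgebraic, and hence Borel measurable. It is nonexpansive in $y$, and $\pi(0,d)=0$. Thus the projection onto $[0,d]$ in $L^2(\Omega;V)$ is given pointwise by $\pi$.

For fixed $\omega$, the function $t\mapsto\Delta_t(\omega)$ is semialgebraic and bounded by $|h(\omega)|$. Its components are monotone near $0$, so it has a limit as $t\to0^+$. Dominated convergence gives convergence in $L^2$. In a Hilbert sum we apply dominated convergence again, to the series of squared norms. □

**Proof of Lemma 2.3:** By self-duality $\iota^*$ is positive, and $\iota^*\iota=I$. So $\iota^*$ maps $[0,\iota d]$ into $[0,d]$. Let $u=\Pi_{[0,d]}y$. Then $\iota u\in[0,\iota d]$, and every $c\in[0,\iota d]$ satisfies

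$$
\langle\iota y-\iota u,c-\iota u\rangle=\langle y-u,\iota^*c-u\rangle\le0 .
$$

This identifies $\iota u$ as the projection of $\iota y$. □

**Remark 2.2:** In the Hilbert–Schmidt case, $\Pi_{[0,d]}$ is directionally differentiable at every $y$ commuting with $d$, in all directions. To see this, let $r$ project onto finitely many vectors of a common eigenbasis. By (2.7) and the finite rank case, the derivative exists in each direction $h=rhr$, and such directions are dense.

For a general algebra, Theorem 2.2 decides whether all intervals are stable. We do not characterize the individual stable intervals in that generality.

## 3 Applications

The first two examples compare matrix bounds with operator bounds. The third concerns the hypothesis of [8].

### 3.1 Estimation of a matrix valued coefficient

Let $\mathbb S^n$ be the space of real symmetric matrices and $Z=L^2(\Omega;\mathbb S^n)$. Let $T$ be a bounded linear map from $Z$ into a Hilbert space of observations, and let $\beta>0$. Consider

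$$
\min\ \tfrac12|Tx-p|^2+\tfrac\beta2|x|^2\quad\text{subject to}\quad z_1(\omega)\le x(\omega)\le z_2(\omega)\ \text{ a.e.},
$$

with $z_1\le z_2$ in $Z$ and the semidefinite order. Hypotheses (H1)–(H3) hold with $B=I$ and $\nu=\beta$. By Lemma 2.2 and Proposition 2.1, the solution and the multiplier are directionally differentiable at every $p$. The rank of $z_2(\omega)-z_1(\omega)$ may vary arbitrarily, and its positive eigenvalues need no lower bound. The same argument applies to the order of a second order cone.

### 3.2 Estimation of a covariance operator

Let $d$ be the covariance operator of the Brownian bridge on $L^2(0,1)$. Its eigenfunctions are $\sqrt2\sin(\pi js)$, with eigenvalues $(\pi j)^{-2}$. Given a self-adjoint Hilbert–Schmidt operator $p$, consider

$$
\min\ \tfrac12|x-p|^2\quad\text{subject to}\quad 0\le x\le d. \tag{3.1}
$$

The frequencies $j_n=10^{2n(n-1)}$ give eigenvalues satisfying (2.5). So (2.6) provides explicit data $p_0=\eta_0$ and a direction $h$ in which the solution has no derivative.

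At $p_0$ the solution is $0$, with or without the upper bound, and the slack $d$ is positive definite. Without the upper bound, the solution for $p_0+th$, $t>0$, is exactly $th$, because $\eta_0w=0$. Differentiability is thus destroyed by a bound whose removal leaves the reference solution unchanged.

The usual spectral discretization does not reveal this. Compress (3.1) to the first $J$ eigenfunctions, and suppose that these include exactly $\varphi_1,\dots,\varphi_N$ among the $\varphi_n$. The compressions of $\eta_0$ and $h$ are supported on the span of these $N$ vectors, and that of $\eta_0$ is negative definite there. The discrete solution therefore vanishes for small $t>0$. Every discrete derivative is $0$, although $\Delta_{t_N}\to h$ in (3.1).

### 3.3 A polyhedric ordering cone

A closed convex set $K$ is polyhedric if, for all $z\in K$ and $\eta\in N_K(z)$, the cone $R=\mathbb R_+(K-z)$ satisfies

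$$
\overline{R\cap\eta^\perp}=\overline R\cap\eta^\perp. \tag{3.2}
$$

Such sets are differentially stable by [11, 14] and Proposition 2.1.

**Proposition 3.1** *In $\mathbb R\times\ell^2$, the closed convex pointed cone*

$$
K=\Big\{(\beta,x):\ x_n\ge0\text{ for all }n\ge1,\ \ \sum_n2^nx_n\le\beta\Big\}
$$

*is polyhedric, and it has an order interval which is not differentially stable.*

**Proof:** Let $\epsilon_n$ be the unit vectors of $\ell^2$. Put $v_0=(1,0)$ and $v_n=(1,2^{-n}\epsilon_n)$, so that $v_n\to v_0$. The elements of $K$ are the sums $z=\sum_{n\ge0}c_nv_n$ with summable $c_n\ge0$, and the coefficients are unique.

Fix $z\in K$ and $\eta\in N_K(z)$, and let $I=\{n:c_n>0\}$. The cone $R$ contains all $v_n$, and also $-v_n$ for $n\in I$. If $I$ is finite and $0\notin I$, then

$$
R=\Big\{(\beta,x):\ x_n\ge0\text{ for }n\notin I,\ \ \sum_n2^nx_n\le\beta\Big\}.
$$

This set is closed by Fatou's lemma, so (3.2) holds.

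Otherwise let $G=\overline{R\cap\eta^\perp}$. This closed convex cone contains $\pm v_n$ for $n\in I$, and hence $\pm v_0$. Therefore $\eta=(0,\theta)$, where $\theta_n\le0$ for all $n\ge1$, with equality for $n\in I$. It follows that $G$ contains $(0,\epsilon_n)$ whenever $\theta_n=0$, and $(0,-\epsilon_n)$ for positive $n\in I$. An element $(\beta,x)$ of $\overline R\cap\eta^\perp$ has $x_n\ge0$ for $n\notin I$, and so $x_n=0$ whenever $\theta_n<0$. It thus belongs to $G$, which proves (3.2).

Now take $d=\sum_{n\ge1}\delta_nv_n$, with $\delta_n$ as in (2.5). By uniqueness of the coefficients,

$$
[0,d]=\Big\{\sum_{n\ge1}c_nv_n:\ 0\le c_n\le\delta_n\Big\}.
$$

Let $z_0=0$, $\eta_0=-(0,(2^n\ell_n)_n)$ and $h=v_0$. Then $\langle\eta_0,v_n\rangle=-\ell_n$ for $n\ge1$, so $\eta_0$ is normal to $[0,d]$ at $0$. Taking $\Delta=v_N$ in (2.3) gives

$$
|\Delta_{t_N}-h|^2\le4^{-N}+2\kappa^N .
$$

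On the other hand, write $\Delta_{s_N}=\sum_{n\ge1}c_nv_n$. Then $c_n\le\delta_n/s_N$, and $\sum_n\ell_nc_n\le s_N$ by (2.4). Hence

$$
|\Delta_{s_N}|^2\le\langle h,\Delta_{s_N}\rangle=\sum_{n\le N}c_n+\sum_{n>N}c_n\le3\kappa^N .
$$

The difference quotients again cluster at both $h$ and $0$. □

## References

[1] S.S. Akmal, N.M. Nam and J.J.P. Veerman. On a convex set with nondifferentiable metric projection, *Optim. Lett.* **9** (2015), 1039–1052.

[2] S. Blomeyer and C. Christof. Directional differentiability for the solution map of the bilateral parabolic obstacle problem, arXiv:2609.12979, 2026.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Berlin: Springer-Verlag, 1998.

[4] J.F. Bonnans, R. Cominetti and A. Shapiro. Sensitivity analysis of optimization problems under second order regular constraints, *Math. Oper. Res.* **23** (1998), 806–831.

[5] J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. New York: Springer-Verlag, 2000. (General background.)

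[6] C. Christof and G. Wachsmuth. Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators, *Appl. Math. Optim.* **81** (2020), 23–62.

[7] C. Christof and G. Wachsmuth. Energy space Newton differentiability for solution maps of unilateral and bilateral obstacle problems, arXiv:2308.15289, 2023.

[8] F. Colonius and K. Kunisch. Sensitivity analysis for optimization problems in Hilbert spaces with bilateral constraints, *J. Math. Systems Estim. Control* **3** (1993), 265–299.

[9] C.N. Do. Generalized second-order derivatives of convex functions in reflexive Banach spaces, *Trans. Amer. Math. Soc.* **334** (1992), 281–301.

[10] R.G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space, *Proc. Amer. Math. Soc.* **17** (1966), 413–415.

[11] A. Haraux. How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities, *J. Math. Soc. Japan* **29** (1977), 615–631.

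[12] R.V. Kadison, Z. Liu and A. Thom. A note on commutators in algebras of unbounded operators, *Expo. Math.* **38** (2020), 232–239.

[13] J.B. Kruskal. Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping, *Proc. Amer. Math. Soc.* **23** (1969), 697–703.

[14] F. Mignot. Contrôle dans les inéquations variationelles elliptiques, *J. Functional Analysis* **22** (1976), 130–185.

[15] S.M. Robinson. Strongly regular generalized equations, *Math. Oper. Res.* **5** (1980), 43–62.

[16] A. Shapiro. Directionally nondifferentiable metric projection, *J. Optim. Theory Appl.* **81** (1994), 203–204.

[17] D. Sun and J. Sun. Semismooth matrix-valued functions, *Math. Oper. Res.* **27** (2002), 150–169.

[18] M. Takesaki. *Theory of Operator Algebras I*. New York: Springer-Verlag, 1979.

[19] M. Terp. *$L^p$ Spaces Associated with von Neumann Algebras*. Notes, University of Copenhagen, 1981.

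[20] G. Wachsmuth. A guided tour of polyhedric sets: basic properties, new results on intersections and applications, *J. Convex Anal.* **26** (2019), 153–188.
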